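# A Short Convergence Proof for Stochastic Decomposition with Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diao and Sen showed that, with probability one, every accumulation point of their SD-MM algorithm is a directional stationary point of a nonconvex two-stage stochastic program. This paper gives an elementary proof that compares function values only. It consists of one inequality for the inner loop, one finite-net estimate, and a telescoping sum of expectations. It needs no martingale or Donsker theorem, no limits of subgradients, and no control of the step lengths. The same inequality also yields the convergence theorem for the nearest neighbor version of the algorithm. Finally, an example shows that the gradient continuity used implicitly in the original proof cannot be dropped.

## 1 Introduction

This paper concerns the two-stage stochastic program (SP)

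$$\min_{x\in X}\ \zeta(x)\triangleq\mathbb E\big[F(x,\tilde\xi)+H(x,\tilde\xi)\big].\tag{1}$$

Here $X\subset\mathbb R^n$ is compact and convex, and the first-stage cost $F(\cdot,\xi)$ is defined on an open set $S\supset X$. This cost is either $L$-smooth, or differentiable and concave. The recourse cost is

$$H(x,\xi)=\min\{d^\top y:\ Dy=e(\xi)-C(\xi)x,\ y\ge0\}.\tag{2}$$

Diao and Sen [2] solve (1) by combining the Stochastic Decomposition (SD) of Higle and Sen [3, 4] with majorization-minimization (MM). Their SD-MM algorithm approximates $F$ from above and $H$ from below, and draws one new sample per iteration. Their main result [2, Theorem 2] is that all accumulation points are almost surely directional stationary.

Their proof, the only one known to us, has two parts. First, a Donsker bound and the supermartingale convergence theorem show that the steps tend to zero. Second, they pass to the limit in the first-order conditions of the subproblems. This uses Danskin's theorem, a convergent subsequence of active cuts, and the identification of its limiting slope as a subgradient of the expected recourse.

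Analyses of related methods use similar probabilistic tools. Mairal et al. [10] and Mairal [9] combine quasi-martingales with empirical process bounds, and Razaviyayn et al. [12] take a similar route for successive upper-bound minimization. Le Thi et al. [6], Liu et al. [7], and recently Atenas et al. [1] use the Robbins–Siegmund theorem. The subproblems in these papers do not contain the cutting-plane lower model of SD-MM.

We ask how much of this machinery the theorem needs. Our observation is that the cutting-plane model can be eliminated *before* any limit is taken. The sampled cost of the new iterate is at most the minimum of an upper model that contains the exact sampled recourse and no cuts (Proposition 1). The decrease in the sampled cost therefore bounds how far the current iterate is, in value, from minimizing that upper model. It only remains to show that the decreases tend to zero, and their expectations telescope.

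The other ingredients are known. Passing to the limit in a surrogate inequality is the classical MM argument; see Razaviyayn et al. [11] and, with sampling, [7, 12]. The identity relating consecutive sample averages is used in [2, 9, 10]. Deducing almost sure summability from summable expectations is standard (see, e.g., Lyu [8]). Proposition 2 is the usual net argument for uniform laws of large numbers, as in Jennrich [5]. We prove it because the crude rate it gives is enough.

Section 2 proves the main theorem. Section 3 treats the predictive extension [2, Theorem 5]. Section 4 settles an ambiguity in the concavity assumption. The main proof does not depend on Sections 3 and 4.

### 1.1 Technical Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal Y$ for the range of $\tilde\xi$. Gradients are taken in $x$. All data are measurable in $\xi$. All choices made by the algorithms are measurable and do not anticipate future samples.

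**Definition 1.** A point $z\in X$ is *d-stationary* for (1) if, for every $x\in X$,

$$\zeta'(z;x-z)\triangleq\lim_{\tau\downarrow0}\frac{\zeta(z+\tau(x-z))-\zeta(z)}{\tau}\ge0.$$

Given i.i.d. copies $\xi_1,\xi_2,\dots$ of $\tilde\xi$ and a bounded measurable function $\varphi$, we put

$$P_\ell\varphi=\frac1\ell\sum_{i=1}^\ell\varphi(\xi_i),\qquad P\varphi=\mathbb E[\varphi(\tilde\xi)].$$

The strong law of large numbers says that $P_\ell\varphi\to P\varphi$ with probability one.

## 2 SD-MM for SP

The assumptions are numbered as in [2]. They are required for almost every $\xi$. After removing a null set, we take them to hold on all of $\mathcal Y$.

- **A1** $X$ is nonempty, compact and convex.
- **A2** $F(\cdot,\xi)$ is differentiable on $S$, and $\|\nabla F(\cdot,\xi)\|\le\kappa_f$ on $X$.
- **A3** $|F(\cdot,\xi)|\le\bar f$ on $X$.
- **A4** For each $x\in X$, problem (2) is feasible and $H(x,\xi)\ge0$.
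- **A5** $\partial_xH(x,\xi)\ne\emptyset$ for $x\in X$.
- **A6** $\|e(\xi)\|\le\kappa_e$, $\|C(\xi)\|\le\kappa_C$, and $\Pi\triangleq\{\pi:D^\top\pi\le d\}$ is bounded.

In addition, one of the following holds.

- **A7** $F(\cdot,\xi)$ is concave on $S$ or, more generally, concave on $X$ with a gradient that is continuous on $X$.
- **A8** $\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $X$.

The first form of A7 implies the second, because a differentiable concave function on an open convex set has a continuous gradient [13, Corollary 25.5.1]. Diao and Sen introduce $F$ as a concave function with domain $S$, but word A7 as concavity on $X$. Their proof takes limits of gradients along the iterates, and so uses this continuity. Section 4 shows that the theorem is false if A7 is read without it.

By A4, A6 and linear programming duality, $\Pi$ is a nonempty polytope and

$$H(x,\xi)=\max_{\pi\in\Pi}\ \pi^\top(e(\xi)-C(\xi)x).\tag{3}$$

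Hence $H(\cdot,\xi)$ is convex, and $Z\triangleq F+H$ is bounded and Lipschitz on $X$, uniformly in $\xi$. The difference quotients of $Z(\cdot,\xi)$ in feasible directions are bounded and convergent. The limit in Definition 1 therefore exists, by bounded convergence.

The surrogate used in [2, Theorem 2] is

$$G(x,\xi;z)=F(z,\xi)+\nabla F(z,\xi)^\top(x-z)+\tfrac L2\|x-z\|^2,$$

with $L=0$ under A7. Concavity or the descent lemma gives $G(x,\xi;z)\ge F(x,\xi)$ for $x,z\in X$. For the proximal parameter $c>0$, define the *upper model*

$$M(x,\xi;z)=G(x,\xi;z)+H(x,\xi)+\tfrac c2\|x-z\|^2.$$

It is bounded, it is continuous in $(x,z)\in X\times X$, and $M(z,\xi;z)=Z(z,\xi)$.

We write $f_\ell,h_\ell,\zeta_\ell,g_\ell,m_\ell$ for the $P_\ell$-averages of $F,H,Z,G,M$, and $m$ for the $P$-average of $M$. In particular, $m_\ell(z;z)=\zeta_\ell(z)$ and $m(z;z)=\zeta(z)$.

### 2.1 Algorithm Design

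A *cut of $h_\ell$ at $z$* is an affine function

$$x\mapsto\frac1\ell\sum_{i=1}^\ell\pi_i^\top(e(\xi_i)-C(\xi_i)x),$$

where $\pi_i$ attains the maximum in (3) at $(z,\xi_i)$. It lies below $h_\ell$ and is exact at $z$. (This restores a minus sign missing from the subgradient printed in [2].) The algorithm maintains a maximum $\hat h$ of finitely many affine pieces.

**Algorithm 1 (SD-MM [2]).** Choose $x^1\in X$ and set $\hat h\equiv0$. For $\ell=1,2,\dots$:

1. Draw $\xi_\ell$. Prune $\hat h$, multiply it by $(\ell-1)/\ell$, and add a cut of $h_\ell$ at $x^\ell$ as a new piece.
2. Compute the candidate and its gap:
$$\hat x=\arg\min_{x\in X}\Big\{g_\ell(x;x^\ell)+\hat h(x)+\tfrac c2\|x-x^\ell\|^2\Big\},\qquad\delta=h_\ell(\hat x)-\hat h(\hat x).$$
3. Add a cut of $h_\ell$ at $\hat x$. If $\delta>\frac c4\|\hat x-x^\ell\|^2$, return to Step 2. Otherwise set $x^{\ell+1}=\hat x$.

Pruning may keep any nonempty subset of the pieces. This covers both pruning rules of [2].

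### 2.2 Convergence Analysis

Throughout this subsection, A1–A6 and one of A7, A8 are in force. We first eliminate the cuts.

**Proposition 1.** *Each inner loop terminates, and*

$$\zeta_\ell(x^{\ell+1})+\tfrac c4\|x^{\ell+1}-x^\ell\|^2\le m_\ell(x;x^\ell)\qquad\forall\,x\in X.\tag{4}$$

*Proof.* Since $H\ge0$, we have $\frac{\ell-1}{\ell}h_{\ell-1}\le h_\ell$ on $X$, where $h_0\equiv0$. By induction, $\hat h\le h_\ell$ on $X$ whenever Step 2 is executed.

Each candidate determines an $\ell$-tuple of optimal faces of $\Pi$ in (3), and there are finitely many such tuples. If a tuple repeats within an inner loop, the earlier cut is exact at the later candidate. Then $\delta=0$ and the loop stops.

Let $\hat h$ be the function used in the last execution of Step 2. For $x\in X$,

$$\begin{aligned}\zeta_\ell(x^{\ell+1})+\tfrac c4\|x^{\ell+1}-x^\ell\|^2&\le g_\ell(x^{\ell+1};x^\ell)+\hat h(x^{\ell+1})+\tfrac c2\|x^{\ell+1}-x^\ell\|^2\\&\le g_\ell(x;x^\ell)+\hat h(x)+\tfrac c2\|x-x^\ell\|^2\\&\le m_\ell(x;x^\ell).\end{aligned}$$

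The first line uses $f_\ell\le g_\ell(\cdot;x^\ell)$ and the stopping test. The second uses minimality, and the third uses $\hat h\le h_\ell$. ∎

Next, one estimate supplies the two facts we need about sampling error.

**Proposition 2.** *Let $T\subset\mathbb R^p$ be compact. Let $\Phi:T\times\mathcal Y\to[-B,B]$ be continuous in $t$ and measurable in $\xi$, and put $R_\ell=\max_{t\in T}|(P_\ell-P)\Phi(t,\cdot)|$.*

*(a) With probability one, $R_\ell\to0$.*

*(b) If every $\Phi(\cdot,\xi)$ is $K$-Lipschitz, then $\mathbb E[R_\ell]=O(\ell^{-1/(p+2)})$.*

*Proof.* For $\varepsilon\in(0,1]$, take a cubic grid with cells of diameter $\varepsilon$, and pick a point of $T$ in each cell that meets $T$. The resulting set $T_\varepsilon$ has at most $A\varepsilon^{-p}$ points, where $A$ depends only on $T$. Let

$$w_\varepsilon(\xi)=\max\{|\Phi(t,\xi)-\Phi(t',\xi)|:\ t,t'\in T,\ \|t-t'\|\le\varepsilon\}.$$

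Moving each $t$ to a nearest point of $T_\varepsilon$ gives

$$R_\ell\le\Big(\sum_{t\in T_\varepsilon}|(P_\ell-P)\Phi(t,\cdot)|^2\Big)^{1/2}+P_\ell w_\varepsilon+Pw_\varepsilon.\tag{5}$$

(a) By the strong law, with probability one, $\limsup_\ell R_\ell\le2Pw_{1/j}$ for all integers $j\ge1$. Uniform continuity of each $\Phi(\cdot,\xi)$ and bounded convergence give $Pw_{1/j}\to0$.

(b) Each square in (5) has expectation at most $B^2/\ell$, and $w_\varepsilon\le K\varepsilon$. By Jensen's inequality, $\mathbb E[R_\ell]\le B(A\varepsilon^{-p}/\ell)^{1/2}+2K\varepsilon$. Take $\varepsilon=\ell^{-1/(p+2)}$. ∎

The last ingredient is the usual fixed-point criterion of MM.

**Proposition 3.** *If $z\in X$ satisfies $\zeta(z)\le m(x;z)$ for all $x\in X$, then $z$ is d-stationary.*

*Proof.* Let $v=x-z$ with $x\in X$, and let $\tau\in(0,1]$. The hypothesis at $z+\tau v$ gives

$$\frac{\zeta(z+\tau v)-\zeta(z)}\tau\ge\frac{\zeta(z+\tau v)-m(z+\tau v;z)}\tau.$$

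The recourse terms on the right cancel, leaving

$$P\Big[\frac{F(z+\tau v,\cdot)-F(z,\cdot)}\tau-\nabla F(z,\cdot)^\top v\Big]-\frac{L+c}2\,\tau\|v\|^2.$$

By A2, the bracket is bounded by $2\kappa_f\|v\|$ and tends to zero as $\tau\downarrow0$. Bounded convergence gives $\zeta'(z;v)\ge0$. ∎

**Theorem 1** (Diao and Sen [2, Theorem 2]). *Assume A1–A6 and either A7 or A8. With probability one, every accumulation point of the sequence $\{x^\ell\}$ of Algorithm 1 is d-stationary for (1).*

*Proof.* Let $\Delta_\ell=\zeta_\ell(x^\ell)-\zeta_\ell(x^{\ell+1})$. Dropping the quadratic term on the left of (4) gives

$$\zeta_\ell(x^\ell)\le m_\ell(x;x^\ell)+\Delta_\ell\qquad\forall\,x\in X.\tag{6}$$

The choice $x=x^\ell$ shows that $\Delta_\ell\ge0$.

Put $a_\ell=\mathbb E[\zeta_\ell(x^\ell)]$, which is a bounded sequence. We have $\zeta_{\ell+1}=\zeta_\ell+\frac1{\ell+1}(Z(\cdot,\xi_{\ell+1})-\zeta_\ell)$, and $\xi_{\ell+1}$ is independent of $x^{\ell+1}$. Evaluating at $x^{\ell+1}$ and taking expectations yields

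$$\mathbb E[\Delta_\ell]=a_\ell-a_{\ell+1}+\frac{\mathbb E[(\zeta-\zeta_\ell)(x^{\ell+1})]}{\ell+1}.\tag{7}$$

By Proposition 2(b) with $\Phi=Z$, the last term is $O(\ell^{-1-1/(n+2)})$. Summing (7) gives $\mathbb E[\sum_\ell\Delta_\ell]<\infty$, so $\Delta_\ell\to0$ with probability one.

By Proposition 2(a) with $\Phi=M$, with probability one $m_\ell$ converges uniformly on $X\times X$ to the continuous function $m$. On the diagonal, this says that $\zeta_\ell\to\zeta$ uniformly.

Fix an outcome in both events. If a subsequence of $\{x^\ell\}$ converges to $z$, then (6) gives $\zeta(z)\le m(x;z)$ for all $x\in X$. Proposition 3 completes the proof. ∎

**Remark 1.** The proof never uses $x^{\ell+1}-x^\ell\to0$. In particular, Theorem 1 remains true if the tolerance $c/4$ in Step 3 is relaxed to $c/2$, since the proof of Proposition 1 still gives (6). With the original tolerance, (4) gives $\frac c4\|x^{\ell+1}-x^\ell\|^2\le\Delta_\ell$. The square summability of the steps proved in [2] is then a by-product.

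## 3 Nonconvex Predictive Stochastic Programming

Suppose now that the data $(\omega_i,\xi_i)$ are i.i.d. copies of a pair of random vectors $(\tilde\omega,\tilde\xi)$, and that a covariate value $\omega$ is observed. Fix $N_1\ge1$ and $\beta,r\in(0,1)$, and set $N_\ell=N_1+\ell-1$ and $k_\ell=\lfloor N_\ell^\beta\rfloor$.

In this section, $P$ is expectation under the conditional distribution of $\tilde\xi$ given $\tilde\omega=\omega$. The operator $P_\ell$ averages over the $k_\ell$ indices $i\le N_\ell$ for which $\omega_i$ is nearest to $\omega$, with ties broken by index. The objective $\zeta$, the other averages, and the cuts are redefined accordingly. Let $M_h$ be an upper bound for $H$ on $X\times\mathcal Y$, which exists by (3).

**Algorithm 2 (NSD-MM [2]).** Choose an incumbent $\bar x^1\in X$ and an affine minorant $\hat h$ of $h_1$. For $\ell=1,2,\dots$:

1. Run Steps 2–3 of Algorithm 1 with center $\bar x^\ell$ to obtain $x^{\ell+1}$. Put $\Delta_\ell=\zeta_\ell(\bar x^\ell)-\zeta_\ell(x^{\ell+1})$.
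2. Draw one more pair and prune $\hat h$. If $k_{\ell+1}=k_\ell$, subtract $M_h/k_\ell$ from $\hat h$. Otherwise multiply it by $k_\ell/k_{\ell+1}$. Add cuts of $h_{\ell+1}$ at $\bar x^\ell$ and $x^{\ell+1}$.
3. If $\zeta_{\ell+1}(\bar x^\ell)-\zeta_{\ell+1}(x^{\ell+1})>r\Delta_\ell$, set $\bar x^{\ell+1}=x^{\ell+1}$. Otherwise set $\bar x^{\ell+1}=\bar x^\ell$.

As in [2], the ordinary strong law is replaced by that of Walk [14, Theorem 1]. We need the following case: *for each bounded measurable $\varphi$, and for almost every $\omega$ under the law of $\tilde\omega$, we have $P_\ell\varphi\to P\varphi$ with probability one.* The restriction to almost every $\omega$ is implicit in [2]. It is unavoidable, since conditional distributions are determined only almost everywhere.

**Theorem 2** (Diao and Sen [2, Theorem 5]). *Assume A1–A6 and either A7 or A8. For almost every $\omega$, with probability one, there is a subsequence along which $\bar x^\ell$ and $x^\ell$ converge to the same d-stationary point of $\min_X\zeta$.*

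*Proof.* If $k_{\ell+1}=k_\ell$, the new observation displaces at most one neighbor, so $h_{\ell+1}\ge h_\ell-M_h/k_\ell$. Otherwise it displaces none, so $h_{\ell+1}\ge(k_\ell/k_{\ell+1})h_\ell$. Thus $\hat h$ remains a minorant, and the proof of Proposition 1 applies with center $\bar x^\ell$. It gives

$$\zeta_\ell(\bar x^\ell)\le m_\ell(x;\bar x^\ell)+\Delta_\ell\quad\forall\,x\in X,\qquad\tfrac c4\|x^{\ell+1}-\bar x^\ell\|^2\le\Delta_\ell.\tag{8}$$

The proof of Proposition 2(a) uses the strong law for only countably many functions, none of which depends on $\omega$. Hence, for almost every $\omega$, with probability one $m_\ell\to m$ and $\zeta_\ell\to\zeta$ uniformly. Fix such an outcome.

Suppose that $\Delta_\ell\ge\gamma>0$ for all large $\ell$. Both $\zeta_{\ell+1}(\bar x^\ell)-\zeta_{\ell+1}(x^{\ell+1})$ and $\zeta(\bar x^\ell)-\zeta(x^{\ell+1})$ equal $\Delta_\ell+o(1)$. Since $r<1$, eventually every candidate is accepted and lowers $\zeta$ by at least $\gamma/2$. This contradicts the boundedness of $\zeta$.

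By compactness, there is therefore a subsequence along which $\Delta_\ell\to0$ and $\bar x^\ell\to z$. The first inequality in (8) and Proposition 3 show that $z$ is d-stationary. The second shows that $x^{\ell+1}\to z$, and hence $\bar x^{\ell+1}\to z$. Shifting the subsequence by one proves the claim. ∎

## 4 A Boundary Example

We now show that concavity on $X$ alone is not sufficient in A7.

**Proposition 4.** *There is an instance satisfying A1–A6, with $F$ differentiable on $\mathbb R^2$ and concave on $X$, for which Algorithm 1 converges with probability one to a point that is not d-stationary.*

*Proof.* Write $x=(s,t)$ and let $X=[-\sqrt2,\sqrt2]\times[0,1]$. Let $\tilde\xi$ be uniform on $[-\sqrt2,\sqrt2]$, and put

$$H(x,\xi)=\min\{4y_1+4y_2:\ y_1-y_2=\xi-s,\ y\ge0\}=4|\xi-s|,$$

$$F(s,t)=\begin{cases}-\sqrt{t^2+s^4},&t\ge0,\\ \sqrt{t^2+s^4}-2s^2,&t<0.\end{cases}$$

At $(s,0)$ with $s\ne0$, both formulas have value $-s^2$ and gradient $(-2s,0)$. Since $|F(s,t)+t|\le2s^2$, the function is also differentiable at the origin, with gradient $(0,-1)$. On $X$ we have $\|\nabla F\|\le3$. Moreover, $-F=\|(t,s^2)\|$ is convex on $X$, because the norm is convex and nondecreasing on the nonnegative quadrant. Finally, $\Pi=[-4,4]$, so A1–A6 hold.

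Run Algorithm 1 with $L=0$, $c=2$, $x^1=(\sqrt2,0)$ and dual solutions in $\{-4,4\}$. With probability one, every nontrivial finite rational combination of the $\xi_i$ is irrational. On this event we show by induction that $x^\ell=(s_\ell,0)$ with $s_\ell$ irrational.

If this holds at $\ell$, then $s_\ell\ne0$, and each candidate minimizes

$$\hat h(s)+(s-2s_\ell)^2+t^2$$

over $X$. Thus $t=0$. Every piece of $\hat h$ has the form $\frac4\ell\sum_{i\le\ell}\sigma_i(\xi_i-s)$ with $\sigma_i\in\{-1,0,1\}$. The minimizing $s$ is therefore one of the following:

- an endpoint $\pm\sqrt2$;
- a kink of $\hat h$, which is a nontrivial rational combination of the $\xi_i$;
- a point $2s_\ell-b/2$, where $b$ is the rational slope of a piece.

All of these are irrational, which completes the induction.

It follows that $\{s_\ell\}$ is a run of Algorithm 1 on $[-\sqrt2,\sqrt2]$ with first-stage cost $-s^2$. The objective of that problem is $(\sqrt2-1)s^2+2\sqrt2$, whose only d-stationary point is $0$. Theorem 1 applies to it, so $x^\ell\to(0,0)$ with probability one. However, $\zeta(0,t)=2\sqrt2-t$, so the origin is not d-stationary. ∎

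## 5 Conclusions

The convergence theorems for SD-MM and NSD-MM both follow from inequality (4), which removes the cutting-plane model from the analysis. For SD-MM, a telescoping sum shows that the sampled decreases tend to zero. For NSD-MM, the acceptance test forces them to zero along a subsequence. In both cases, uniform convergence of function values then gives d-stationarity.

## References

[1] F. Atenas, A. Jofré, P. Pérez-Aros, and D. Torregrosa-Belén, *A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition*, arXiv:2608.05460, (2026).

[2] S. Diao and S. Sen, *Online non-parametric estimation for nonconvex stochastic programming*, Optimization Online, (2022).

[3] J. L. Higle and S. Sen, *Stochastic decomposition: An algorithm for two-stage linear programs with recourse*, Mathematics of Operations Research, 16 (1991), pp. 650–669.

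[4] J. L. Higle and S. Sen, *Finite master programs in regularized stochastic decomposition*, Mathematical Programming, 67 (1994), pp. 143–168.

[5] R. I. Jennrich, *Asymptotic properties of non-linear least squares estimators*, Annals of Mathematical Statistics, 40 (1969), pp. 633–643.

[6] H. A. Le Thi, V. N. Huynh, T. Pham Dinh, and H. P. H. Luu, *Stochastic difference-of-convex algorithms for solving nonconvex optimization problems*, arXiv:1911.04334, (2019).

[7] J. Liu, Y. Cui, and J.-S. Pang, *Solving nonsmooth nonconvex compound stochastic programs with applications to risk measure minimization*, arXiv:2004.14342, (2020).

[8] H. Lyu, *Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates*, arXiv:2201.01652, (2022).

[9] J. Mairal, *Stochastic majorization-minimization algorithms for large-scale optimization*, Advances in Neural Information Processing Systems, 26 (2013), pp. 2283–2291.

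[10] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, *Online learning for matrix factorization and sparse coding*, Journal of Machine Learning Research, 11 (2010), pp. 19–60.

[11] M. Razaviyayn, M. Hong, and Z.-Q. Luo, *A unified convergence analysis of block successive minimization methods for nonsmooth optimization*, SIAM Journal on Optimization, 23 (2013), pp. 1126–1153.

[12] M. Razaviyayn, M. Sanjabi, and Z.-Q. Luo, *A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks*, Mathematical Programming, 157 (2016), pp. 515–545.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] H. Walk, *A universal strong law of large numbers for conditional expectations via nearest neighbors*, Journal of Multivariate Analysis, 99 (2008), pp. 1035–1050.
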